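\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\Dat}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Runge-Kutta Methods Are Bayesian Inference in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic ODE solvers reproduce some Runge-Kutta methods of low order, by treating evaluations of the vector field as if they had been made on the true solution. We drop this approximation: we put an isotropic Gaussian process prior on a vector field in $d$ dimensions and condition exactly. For every algorithm that makes $o(d)$ evaluations, however adaptively, the posterior over the solution is asymptotically a Gaussian process. Its mean is a linear combination of the evaluations, and its explicit covariance gives the actual global error. For short steps, the weights of the posterior mean converge to the Runge-Kutta weights, for every explicit method of any order that has no redundant stage. Conversely, as $d\to\infty$, no algorithm beats Runge-Kutta methods with fixed node offsets, and for the square-exponential prior the offsets are not needed. We also determine the optimal cost. For Mat\'ern priors of smoothness $\nu>1$, the least error with $s$ evaluations is of order $s^{-\nu-1/2}$, and evaluating at the posterior mean attains it. For the square-exponential prior, accuracy $\varepsilon$ up to time $T$ takes $\Theta(T^2+T\log(1/\varepsilon))$ evaluations.
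\end{abstract}

\section{Introduction}

Several classical quadrature rules are Bayes rules. Under a Gaussian prior on the integrand the rule is the posterior mean, the posterior variance is its mean squared error, and no other use of the same evaluations does better \cite{diaconis}. Since Skilling \cite{skilling}, probabilistic numerics has looked for a similar account of solvers for ordinary differential equations (ODEs).

Building on \cite{hauberg}, Schober, Duvenaud and Hennig \cite{sdh} showed that regression with integrated Wiener priors reproduces the Runge-Kutta (RK) methods of orders one to three. They asked whether the interpretation extends to higher order, whether the nodes should lie at the posterior mean, how inference should continue after the first step, and what makes the resulting uncertainty calibrated. Later work added a fourth-order formula and links to multistep methods \cite{ssh,teymur}, convergence rates \cite{ksh,map}, and practical calibration rules \cite{bosch}.

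All these solvers put the prior on the solution. The vector field, however, is evaluated at points that the solution does not visit, so the likelihood has to be approximated. Wang, Cockayne and Oates \cite{wco} pointed out that such solvers are therefore not Bayesian. They asked whether exact Bayesian methods for nonlinear ODEs exist, and gave one for equations with a solvable Lie algebra of symmetries. We know of no exact posterior for general nonlinear systems that has been shown to yield RK methods, and of no result that RK methods have the least Bayes risk.

We obtain both by putting the prior on the vector field and letting the dimension grow. Theorem~\ref{thm:post} computes the posterior for arbitrary nodes and any fixed time horizon. Theorem~\ref{thm:rk} recovers RK methods of every order as posterior means. Theorem~\ref{thm:opt} shows that the RK form is optimal among all algorithms. Theorems~\ref{thm:matern} and~\ref{thm:se} give the optimal cost for the two most common priors.

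Several tools come from elsewhere. Gaussian process (GP) priors on vector fields are common in system identification \cite{heinonen}. Equation~\eqref{eq:D} below is of the kind derived in dynamical mean-field theory \cite{scs}. Sequential Gaussian conditioning is Bolthausen's technique \cite{bolthausen}. Its closest use is by Benning and D\"oring \cite{bd}, who show that gradient span methods behave deterministically on isotropic random functions in high dimension. Jones and Pesenti \cite{jp} show that trees index an asymptotically orthogonal basis for iterations with random matrices. The model for Theorem~\ref{thm:opt} is the optimality of Krylov methods for linear equations \cite{nemirovsky}. Optimal worst-case rates for ODEs in fixed dimension are classical \cite{kacewicz}, but rates do not single out a class of methods.

\section{Background}

We consider the \emph{initial value problem} $\dot x=f(x)$, $x(0)=0$, for $x:[0,T]\to\R^d$. The priors below are translation invariant, so the initial value is no restriction. Norms of vectors are Euclidean, and $\|\cdot\|$ is the operator norm. Unless stated otherwise, constants $c,C>0$ depend only on the prior, on $T$, and on the RK method when one has been fixed.

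An explicit \emph{Runge-Kutta method} $(W,b)$ with $s$ stages and step $h$ computes
\begin{equation}\label{eq:rk}
\hat x_i=h\sum_{j<i}w_{ij}y_j,\qquad y_i=f(\hat x_i),\qquad \hat x(h)=h\sum_{i=1}^s b_iy_i .
\end{equation}
Write $\tau=[\tau_1,\dots,\tau_k]$ for the rooted tree whose root carries the subtrees $\tau_l$, and $\bullet$ for the case $k=0$. Let $|\tau|$, $\sigma(\tau)$ and $\gamma(\tau)$ be its order, symmetry and density. The elementary differentials and weights are $f_\tau=f^{(k)}(0)[f_{\tau_1},\dots,f_{\tau_k}]$ and $\psi_i(\tau)=\prod_l(W\psi(\tau_l))_i$. For $f\in C^{p+1}$ \cite[\S III.1]{hlw},
\begin{equation}\label{eq:B}
y_i=\sum_{|\tau|\le p+1}h^{|\tau|-1}\frac{\psi_i(\tau)}{\sigma(\tau)}f_\tau+O(h^{p+1}),\qquad
x(h)=\sum_{|\tau|\le p+1}\frac{h^{|\tau|}}{\sigma(\tau)\gamma(\tau)}f_\tau+O(h^{p+2}).
\end{equation}
The method has order $p$ if the defects $\Delta(\tau)=1/\gamma(\tau)-b^\top\psi(\tau)$ vanish for $|\tau|\le p$.

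We call a method of order $p$ \emph{irredundant} if the vectors $\psi(\tau)$, $|\tau|\le p$, span $\R^s$. If they do not, then by \eqref{eq:B} some $y_i$ equals a fixed combination of earlier evaluations up to $O(h^p)$, and stage $i$ can be removed without loss of order. So every method reduces to an irredundant one, and every method with the fewest stages for its order is irredundant. This includes all methods treated in \cite{sdh}.

Our \emph{prior} makes the $d$ components of $f$ independent centred GPs with covariance $\kappa(|x-x'|^2)/d$, where
\[
\kappa(r)=\int_0^\infty e^{-ur/2}\,\pi(du),\qquad m_k=\int_0^\infty u^k\,\pi(du),
\]
for a probability measure $\pi$ on $(0,\infty)$. Up to scaling and an additive constant, these are all the continuous stationary isotropic kernels that are valid in every dimension \cite{schoenberg}. The square-exponential (SE) kernel has $\pi=\delta_1$. The Mat\'ern kernel of smoothness $\nu$ has an inverse gamma law $\pi$ of shape $\nu$. We assume throughout that $m_{1+\alpha}<\infty$ for some $\alpha\in(0,1]$. Then $f$ is $C^1$ and the solution exists for all time (Lemma~\ref{lem:sup} in the supplement). The factor $1/d$ gives $\E|f(x)|^2=1$.

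An \emph{algorithm} chooses each node $\hat x_i\in\R^d$ as a measurable function of an independent random seed and the earlier values, and observes $y_i=f(\hat x_i)$. The seed, nodes and values form the data $\Dat$. A repeated node carries no information, so we take the nodes to be distinct. Then $K_{ij}=\kappa(|\hat x_i-\hat x_j|^2)$ is positive definite. Let $K=LL^\top$ be its Cholesky factorization, and define the \emph{innovations} $g_i\in\R^d$ by
\begin{equation}\label{eq:innov}
y_i=\sum_{j\le i}L_{ij}g_j .
\end{equation}
The rows of $L$ are unit vectors. By the GP regression formulas, $g_i$ has law $\N(0,I/d)$ conditionally on everything known before the $i$-th evaluation. In particular the $g_i$ are independent, whatever the algorithm.

\section{Results}

In high dimension, $\ip{f(x)}{f(x')}$ is close to its mean $\kappa(|x-x'|^2)$ at all points that an algorithm visits. We first construct a deterministic vector field for which this is an identity. Bayesian inference for $f$ then becomes orthogonal projection for that field.

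\subsection{A limiting vector field and a probabilistic solver}

\paragraph{The limiting field}
Let $H$ be a separable real Hilbert space of infinite dimension, and $\Gamma=\bigoplus_{k\ge0}H^{\otimes k}$. The vectors
\[
\phi_u(x)=e^{-u|x|^2/2}\bigoplus_{k\ge0}(u^k/k!)^{1/2}x^{\otimes k}\in\Gamma
\]
satisfy $\ip{\phi_u(x)}{\phi_u(x')}=e^{-u|x-x'|^2/2}$. Fix a linear isometry $U:L^2(\pi;\Gamma)\to H$ whose range has an orthogonal complement $H^\circ$ of infinite dimension. Define $F:H\to H$ by $F(x)=U(u\mapsto\phi_u(x))$. Then
\begin{equation}\label{eq:F}
\ip{F(x)}{F(x')}=\kappa(|x-x'|^2).
\end{equation}
Hence $|F|=1$, and $F$ is $\sqrt{m_1}$-Lipschitz. Let $z$ solve $\dot z=F(z)$, $z(0)=0$. It is orthogonal to $H^\circ$. Let $D$ solve the scalar equation
\begin{equation}\label{eq:D}
\ddot D=2\kappa(D),\qquad D(0)=\dot D(0)=0,
\end{equation}
and put $\rho=\kappa\circ D$. Note that $\kappa(T^2)t^2\le D(t)\le t^2$ for $|t|\le T$.

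\begin{lem}\label{lem:D}
Every solution of $\dot z=F(z)$, from any initial value, satisfies $|z(t)-z(t')|^2=D(t-t')$ and $\ip{\dot z(t)}{\dot z(t')}=\rho(t-t')$.
\end{lem}
\begin{proof}
Both sides of the first identity solve $A(t,t')=\int_{t'}^t\int_{t'}^t\kappa(A(r,r'))\,dr\,dr'$, and $\kappa$ is Lipschitz. On a bounded time interval, let $\delta(\theta)$ be their largest difference over $|t-t'|\le\theta$. Then $\delta(\theta)\le C\int_0^\theta\delta$, so $\delta=0$. The second identity follows from \eqref{eq:F}.
\end{proof}

A \emph{design} is a sequence $\hat z_1,\dots,\hat z_s\in H$ of the form
\begin{equation}\label{eq:design}
\hat z_i=\sum_{j<i}w_{ij}F(\hat z_j)+\bar v_i,\qquad \bar v_i\in H^\circ .
\end{equation}
We call the $\bar v_i$ \emph{offsets}. A design without offsets consists of the nodes of an RK method applied to $F$, with $h$ absorbed into $W$. We write $V=\spn\{F(\hat z_i)\}$, and $P$ for the orthogonal projection onto $V$.

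\paragraph{The solver}
Take the data of any algorithm with $2s\le d$. Let $e_i$ be the normalized component of $g_i$ orthogonal to $E_i=\spn\{\hat x_1,\dots,\hat x_i,g_1,\dots,g_{i-1}\}$. The $e_i$ are orthonormal. Define $a:[0,T]\to\R^s$ by $a(0)=0$ and
\begin{equation}\label{eq:a}
\sum_{j\le i}L_{ij}\dot a_j(t)=\kappa\Big(D(t)+|\hat x_i|^2-2\sum_{j<i}\ip{\hat x_i}{e_j}a_j(t)\Big),\qquad i=1,\dots,s.
\end{equation}
This system is triangular, so it is solved by $s$ scalar quadratures. The solver returns the process $\GP(\mu,R\,I/d)$ with
\begin{equation}\label{eq:muR}
\mu(t)=\sum_{j=1}^s a_j(t)g_j,\qquad R(t,t')=\tfrac12\big(D(t)+D(t')-D(t-t')\big)-a(t)^\top a(t').
\end{equation}
By \eqref{eq:innov}, $\mu(t)$ is a linear combination of the $y_i$. The next lemma shows in particular that \eqref{eq:a} is well defined and that $R$ is a covariance function.

\begin{lem}\label{lem:embed}
The data determine a design such that $a_j(t)=\ip{z(t)}{\bar e_j}$ and $R(t,t')=\ip{(I-P)z(t)}{(I-P)z(t')}$, where $\bar e_1,\dots,\bar e_s$ is the Gram-Schmidt basis of $F(\hat z_1),\dots,F(\hat z_s)$.
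\end{lem}
\begin{proof}
Put $v_i=\hat x_i-\sum_{j<i}\ip{\hat x_i}{e_j}e_j$. It is orthogonal to $e_j$ for $j<i$, and also for $j\ge i$ because $v_i\in E_j$. Choose $\bar v_i\in H^\circ$ with the Gram matrix of the $v_i$, by mapping their Gram-Schmidt basis to a fixed orthonormal sequence. Define recursively
\[
\hat z_i=\sum_{j<i}\ip{\hat x_i}{e_j}\bar e_j+\bar v_i .
\]
The $\hat z_i$ have the Gram matrix of the $\hat x_i$. By \eqref{eq:F} the $F(\hat z_i)$ have Gram matrix $K$, so $F(\hat z_i)=\sum_jL_{ij}\bar e_j$. Taking the inner product with $\dot z=F(z)$ gives $\sum_jL_{ij}\ip{\dot z}{\bar e_j}=\kappa(|z-\hat z_i|^2)$. Since $|z|^2=D$ and $z\perp\bar v_i$, this is \eqref{eq:a}. The formula for $R$ follows from Lemma~\ref{lem:D}.
\end{proof}

\paragraph{Fixed coefficients}
Conversely, a design defines an algorithm in each dimension $d\ge2s$. Choose deterministic $v_i\in\R^d$ with the Gram matrix of the $\bar v_i$, and set
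\begin{equation}\label{eq:offset}
\hat x_i=\sum_{j<i}w_{ij}y_j+v_i,\qquad \hat x(t)=\sum_{i=1}^s\beta_i(t)y_i,\qquad\text{where } Pz(t)=\sum_{i=1}^s\beta_i(t)F(\hat z_i).
\end{equation}

\begin{lem}\label{lem:fixed}
For this algorithm, the Gram matrix of $(y_i,v_i)_{i\le s}$ converges in probability to that of $(F(\hat z_i),\bar v_i)_{i\le s}$ as $d\to\infty$. If the $\hat z_i$ are distinct, then $\sup_t|\mu(t)-\hat x(t)|$ and $\sup_t|R(t,t)-\dist(z(t),V)^2|$ tend to zero in $L^2$.
\end{lem}
\begin{proof}
The $g_j$ are asymptotically orthonormal and orthogonal to the $v_i$. By \eqref{eq:innov}, $\ip{y_i}{y_j}-\kappa(|\hat x_i-\hat x_j|^2)\to0$ and $\ip{y_i}{v_j}\to0$ in probability. Induction on the stage gives the first claim. If the $\hat z_i$ are distinct, $L$ has an invertible limit, and $|e_j-g_j|\to0$ by Lemma~\ref{lem:iso} in the supplement. So the coefficients of \eqref{eq:a} converge to those of the design, and $a_j(t)\to\ip{z(t)}{\bar e_j}$ uniformly in probability. Both suprema are at most $C(1+\sum_j|g_j|)$, so they also converge in $L^2$.
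\end{proof}

Without offsets, the limiting weights are computed from the rows $w_i$ of $W$ by the recursions
\begin{equation}\label{eq:offline}
K_{ij}=\kappa\big((w_i-w_j)^\top K(w_i-w_j)\big),\qquad
(K\dot\beta)_i=\kappa\big(D+w_i^\top Kw_i-2w_i^\top K\beta\big),
\end{equation}
and the limiting variance is $D(t)-\beta(t)^\top K\beta(t)$. These depend on neither $f$ nor $d$, so they can be computed once in advance.

\subsection{The exact posterior is asymptotically Gaussian}

\begin{thm}\label{thm:post}
Let $2s\le d$ and $\eta^2=s/d+d^{-2/3}$. For every algorithm with $s$ evaluations there is, on an extension of the probability space, a process $\xi$ whose conditional law given $\Dat$ is $\GP(\mu,R\,I/d)$, and
\begin{equation}\label{eq:post}
\E\sup_{t\le T}|x(t)-\xi(t)|^2\le C\eta^2,\qquad
\E\sup_{t\le T}\Big(|x(t)-\mu(t)|-\sqrt{R(t,t)}\Big)^2\le C\eta^2 .
\end{equation}
The constant depends only on the prior and on $T$.
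\end{thm}

The first bound controls the Wasserstein distance from the exact posterior to the output of the solver. The second says that $\sqrt{R(t,t)}$ is asymptotically the actual global error, for all $f$ outside a set of vanishing prior probability. Neither bound depends on the conditioning of $K$.

\begin{proof}
Put $n=\lceil d^{1/3}\rceil$ and $\delta=T/n$. By Lemmas~\ref{lem:sup} and~\ref{lem:iso}, the left sides of \eqref{eq:post} are bounded for any $\xi$ with the stated law. We may therefore assume that $\eta$ is small, and in particular that $2(s+n)\le d$.

\emph{Further evaluations.} Let $\tilde z$ be the Euler polygon for $z$ with step $\delta$ and vertices $\tilde z_k$. Since $F$ is bounded and Lipschitz, $|\dot z-\dot{\tilde z}|\le C\delta$. Take the design of Lemma~\ref{lem:embed} and append, in order, those of $\tilde z_0,\dots,\tilde z_{n-1}$ that are not yet nodes. This gives $N\le s+n$ nodes and Gram-Schmidt vectors $\bar e_1,\dots,\bar e_N$, all determined by $\Dat$. An appended node $\hat z_i$ lies in the span of $\bar e_1,\dots,\bar e_{i-1}$.

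For the purpose of the proof, let the algorithm continue with the nodes $\hat x_i=\sum_{j<i}\ip{\hat z_i}{\bar e_j}e_j$, $s<i\le N$. The construction of Lemma~\ref{lem:embed}, applied to the longer run, returns the longer design. Define linear maps on $\spn\{\bar e_1,\dots,\bar e_N\}$ by $G\bar e_j=g_j$ and $J\bar e_j=e_j$. Then $J$ is an isometry, $y_i=GF(\hat z_i)$ for all $i$, and $\hat x_i=J\hat z_i$ whenever $\hat z_i$ has no offset. Each $\tilde z_k$ is such a node, so
\begin{equation}\label{eq:key}
f(J\tilde z_k)=GF(\tilde z_k),\qquad 0\le k<n .
\end{equation}
Lemma~\ref{lem:iso} gives $\E\|G-J\|^4\le C\eta^4$.

\emph{The solution follows $J\tilde z$.} By Lemma~\ref{lem:sup} there is a constant $\ell$ such that $f$ is $\ell$-Lipschitz on the ball of radius $T+1$, with probability at least $1-e^{-cd}$. The curve $J\tilde z$ has unit speed. By \eqref{eq:key}, it then satisfies the ODE with a residual of at most $\|G-J\|+\ell\delta$. Gronwall's inequality gives
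\[
\sup_t|x-J\tilde z|\le(\|G-J\|+\ell\delta)\,Te^{\ell T}
\]
provided the right side is less than one, because $x$ then stays in the ball. The two conditions fail with probability at most $C\eta^4$. As $\E\sup_t|x|^4\le C$, the Cauchy-Schwarz inequality yields $\E\sup_t|x-J\tilde z|^2\le C\eta^2$.

\emph{The Gaussian process.} Complete the $\bar e_j$ to an orthonormal basis of $H$ that depends only on $\Dat$. Let $g_j$, $j>N$, be new independent $\N(0,I/d)$ vectors. For a $\Dat$-measurable $w\in H$ put $Gw=\sum_j\ip{w}{\bar e_j}g_j$, and let $\xi(t)=Gz(t)$. Given $\Dat$, the $g_j$ with $j>s$ are independent $\N(0,I/d)$. So $\xi$ has the required law by Lemma~\ref{lem:embed}, and $\E[|Gw|^2\mid\Dat]\le(\|G|_V\|^2+1)|w|^2$. Now
\[
\xi(t)-J\tilde z(t)=\int_0^tG(\dot z-\dot{\tilde z})+(G-J)\tilde z(t).
\]
The suprema of the two terms have second moments at most $C\delta^2$ and $C\eta^2$. This proves the first bound.

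\emph{Calibration.} Let $g\sim\N(0,I/d)$, so that $\E(|g|-1)^2\le2/d$. Given $\Dat$, $\xi(t)-\mu(t)$ has the law of $\sqrt{R(t,t)}\,g$. The expected squares of $|\xi-\mu|-\sqrt{R(t,t)}$ at the grid points $k\delta$ therefore sum to at most $Cn/d$. Between grid points, $\sqrt{R(t,t)}$ varies by at most $\delta$, and $|\xi-\mu|$ by at most $\delta+\int_0^T(|\dot\xi-\dot\mu|-1)_+$. This integral has second moment at most $C/d$, since $\dot\xi-\dot\mu$ has the law of $|(I-P)\dot z|\,g$. Together with the first bound, this proves the second.
\end{proof}

\subsection{Posterior means matching Runge-Kutta methods of every order}

The error $\eta$ in Theorem~\ref{thm:post} is absolute, while the error of one RK step is of size $h^{p+1}$. The next theorem works on that finer scale. It needs no relation between $h$ and $d$. For a tree $\tau$, let $m(\tau)$ be the product over its vertices of $m_k$, where $k$ is the number of children of the vertex.

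\begin{thm}\label{thm:rk}
Let $(W,b)$ be an irredundant explicit RK method of order $p$, let $\Dat$ be the data of the step \eqref{eq:rk}, and suppose $m_{p+2}<\infty$. For $d>s$ the exact posterior mean has the form $\E[x(h)\mid\Dat]=h\sum_ib_i^*y_i$. As $h\to0$ and $d\to\infty$, at any relative speed, $b^*\to b$ in probability, and in $L^2$
\[
\E[x(h)\mid\Dat]=\hat x(h)+O(h^{p+1}),\qquad
x(h)=\E[x(h)\mid\Dat]+c_*h^{p+1}\zeta+o(h^{p+1}).
\]
Here $\zeta\sim\N(0,I/d)$ is independent of $\Dat$, and $c_*$ is a deterministic constant. With $C$ depending only on $p$ and the prior,
\begin{equation}\label{eq:cstar}
\sum_{|\tau|=p+1}\frac{m(\tau)}{\sigma(\tau)}\Delta(\tau)^2\;\le\;c_*^2\;\le\;C\sum_{|\tau|=p+1}\frac{m(\tau)}{\sigma(\tau)}\Delta(\tau)^2 .
\end{equation}
\end{thm}

\begin{proof}
Let $F_\tau\in H$ be the elementary differentials of $F$. Lemma~\ref{lem:trees} in the supplement shows that they are linearly independent, that the Gram matrix of the $f_\tau$ converges to theirs, and that \eqref{eq:B} holds in $L^4$ uniformly in $d$.

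Let $M_k=\spn\{\psi(\tau):|\tau|\le k\}$, so that $M_0=0$ and $M_p=\R^s$. Choose a basis $r^1,\dots,r^s$ of $\R^s$ with $r^j\in M_{k_j}\cap M_{k_j-1}^\perp$ and $k_j\le p$. Define
\begin{align*}
Y_j&=h^{1-k_j}\sum_ir^j_iy_i,& q&=h^{-p-1}\big(x(h)-\hat x(h)\big),\\
\bar Y_j&=\sum_{|\tau|=k_j}\frac{\ip{r^j}{\psi(\tau)}}{\sigma(\tau)}F_\tau,& \bar q&=\sum_{|\tau|=p+1}\frac{\Delta(\tau)}{\sigma(\tau)}F_\tau .
\end{align*}
By \eqref{eq:B}, $Y_j$ and $q$ differ by $O(h)$ in $L^4$ from the sums in the second line with $f_\tau$ in place of $F_\tau$. Hence they are bounded in $L^4$, and the Gram matrix of $(Y_1,\dots,Y_s,q)$ converges in probability to that of $(\bar Y_1,\dots,\bar Y_s,\bar q)$. The $\bar Y_j$ are linearly independent, because $r\mapsto(\ip{r}{\psi(\tau)})_{|\tau|=k}$ is injective on $M_k\cap M_{k-1}^\perp$.

Let $\sum_j\theta_j\bar Y_j$ be the projection of $\bar q$ onto their span, and let $c_*$ be the distance from $\bar q$ to that span. Let $P_y$ project onto $\spn\{y_i\}=\spn\{Y_j\}$. Then, in probability and hence in $L^2$,
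\begin{equation}\label{eq:proj}
\Big|P_yq-\sum_j\theta_jY_j\Big|\to0,\qquad |(I-P_y)q|\to c_* .
\end{equation}

For orthogonal $O$, the map $f\mapsto Of(O^\top\cdot)$ preserves the prior and sends $(y_1,\dots,y_s,q)$ to $(Oy_1,\dots,Oy_s,Oq)$. An orthogonally invariant law of a tuple of vectors is determined by the law of its Gram matrix. So the joint law does not change if we apply to $q$ a uniformly random orthogonal map that fixes the $y_i$. Thus $(I-P_y)q=|(I-P_y)q|\,\zeta_0$, where $\zeta_0$ is uniform on the unit sphere of $\spn\{y_i\}^\perp$, given $\Dat$ and $|(I-P_y)q|$.

It follows that $\E[q\mid\Dat]=\E[P_yq\mid\Dat]=\sum_j\theta_j^*Y_j$ for some $\Dat$-measurable $\theta^*$. By \eqref{eq:proj} this vector is within $o(1)$ of $\sum_j\theta_jY_j$ in $L^2$, so $\theta^*\to\theta$ in probability. Therefore
\[
b^*=b+\sum_jh^{p+1-k_j}\theta_j^*r^j\to b,\qquad q-\E[q\mid\Dat]=c_*\zeta_0+o(1).
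\]
With an independent $\zeta'\sim\N(0,I/d)$, put $\zeta=P_y\zeta'+|(I-P_y)\zeta'|\,\zeta_0$. Given $\Dat$ it has law $\N(0,I/d)$, and $\E|\zeta-\zeta_0|^2\to0$.

It remains to prove \eqref{eq:cstar}. The upper bound follows from $c_*\le|\bar q|$. In the notation of Lemma~\ref{lem:trees}, the $\bar Y_j$ are orthogonal to $H_{p+1}$, and the component of $\bar q$ in $H_{p+1}$ is $\sum_\tau\Delta(\tau)t_\tau/\sigma(\tau)$. Its squared norm is the lower bound.
\end{proof}

The posterior standard deviation is thus a norm of the leading error coefficients, the quantity that designers of RK methods have long minimized.

\subsection{Runge-Kutta methods are optimal among all algorithms}

We measure the error of a continuous estimate $\hat x(\cdot)$, computed from $\Dat$, by $(\E\sup_{t\le T}|x(t)-\hat x(t)|^2)^{1/2}$. Define
\[
\Err_s(T)=\inf_{\text{designs with $s$ nodes}}\ \max_{t\le T}\ \dist(z(t),V).
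\]

\begin{thm}\label{thm:opt}
Every algorithm with $s\le d/2$ evaluations has error at least $\Err_s(T)-C\eta$. For each $\varepsilon>0$ there is a method \eqref{eq:offset} with at most $s$ evaluations, and with coefficients independent of $f$ and $d$, whose error is below $\Err_s(T)+\varepsilon$ for all large $d$. For the SE prior this method can be taken without offsets, so that it is an explicit RK method with dense output.
\end{thm}
\begin{proof}
For any estimate, $\E[|\xi(t)-\hat x(t)|^2\mid\Dat]\ge R(t,t)$. By Lemma~\ref{lem:embed}, $\max_tR(t,t)\ge\Err_s(T)^2$. Hence $\E\sup_t|\xi-\hat x|^2\ge\Err_s(T)^2$, and the first bound in \eqref{eq:post} gives the first claim.

For the second, take a nearly optimal design and delete repeated nodes. By Lemma~\ref{lem:fixed} and the second bound in \eqref{eq:post}, the error of \eqref{eq:offset} converges to $\max_t\dist(z(t),V)$.

Now let $\kappa(r)=e^{-r/2}$. Let $H'$ be the smallest closed subspace with $F(H')\subset H'$, and let $Q$ project onto it. By minimality, $F(H')$ spans a dense subspace of $H'$, so $H'\perp H^\circ$. Also $z(t)\in H'$. For $w\in H'$ we have $\ip{F(x)}{F(w)}=e^{-|x-Qx|^2/2}\ip{F(Qx)}{F(w)}$, and therefore
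\[
QF(x)=e^{-|x-Qx|^2/2}F(Qx).
\]
So for any design, $(Q\hat z_i)$ is a design without offsets, and its span is $QV$. Finally, $\dist(z(t),QV)\le\dist(z(t),V)$.
\end{proof}

Thus $\Err_s(T)$ is the limit as $d\to\infty$ of the least error over all algorithms. Adaptivity and nonlinear processing of the evaluations do not gain even a constant factor.

\subsection{Evaluating at the posterior mean attains the optimal rate}

To bound $\Err_s$ from below we use that a Gaussian kernel is the square of another kernel. Such squares are also the basis of the quadrature lower bounds in \cite{hknv}. For a bounded function $\chi\ge0$ on $[0,T]$, consider the positive operator
\[
A_{u,\chi}=\int_0^T\chi(t)\,\phi_{u/2}(z(t))\otimes\phi_{u/2}(z(t))\,dt
\]
on $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. They are monotone in $\chi$. If $\chi$ is the indicator of an interval, the nonzero eigenvalues are those of the integral operator with kernel $e^{-uD(t-t')/4}$ on that interval.

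\begin{lem}\label{lem:rank}
For every design with $s$ nodes, $\dist\big(\int_0^T\chi\dot z\,dt,V\big)^2\ge\int\sum_{j>s}\lambda_j(A_{u,\chi})^2\,\pi(du)$.
\end{lem}
\begin{proof}
Expanding both sides shows that, for any $\beta\in\R^s$,
\[
\Big|\int\chi F(z)\,dt-\sum_i\beta_iF(\hat z_i)\Big|^2=\int\Big\|A_{u,\chi}-\sum_i\beta_i\,\phi_{u/2}(\hat z_i)^{\otimes2}\Big\|_{\mathrm{HS}}^2\,\pi(du).
\]
The subtracted operator has rank at most $s$. Apply the Eckart-Young theorem.
\end{proof}

Let $(t_i)$ list the midpoints of the uniform partitions of $[0,T]$ into $n=1,2,4,\dots$ cells, one partition after another. The \emph{posterior mean design} is $\hat z_i=P_{i-1}z(t_i)$, where $P_{i-1}$ projects onto the span of the earlier evaluations. It is an explicit RK method. Row $i$ of its tableau is the weight vector $\beta(t_i)$ that \eqref{eq:offline} gives for the first $i-1$ rows.

\begin{thm}\label{thm:matern}
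Suppose $\pi([u,\infty))\asymp u^{-\nu}$ as $u\to\infty$, with $\nu>1$, as for the Mat\'ern prior. Then
\[
c\,s^{-\nu-1/2}\le\Err_s(T)\le C\,s^{-\nu-1/2}\qquad(s\ge1),
\]
and the posterior mean design attains the upper bound.
\end{thm}
\begin{proof}
Take $\chi=1$ in Lemma~\ref{lem:rank}. Since $D(t)\asymp t^2$ on $[-T,T]$, for $u\ge1$ we have
\[
\sum_j\lambda_j^2=\int_0^T\!\!\int_0^Te^{-uD(t-t')/2}\,dt\,dt'\ge cu^{-1/2},\qquad \lambda_1\le\int_{-T}^Te^{-uD(t)/4}\,dt\le Cu^{-1/2}.
\]
So $\sum_{j>s}\lambda_j^2\ge\frac c2u^{-1/2}$ for $u\ge C_1s^2$. For a large enough constant $C_2$, the interval $[C_1s^2,C_2s^2]$ has $\pi$-mass at least $c's^{-2\nu}$. This proves the lower bound.

For the upper bound, let $\delta=T/n$, and let $\theta_1,\dots,\theta_n$ be the midpoints of the partition into $n$ cells. Lemma~\ref{lem:quad} in the supplement gives a constant $r$ and, for $n\ge r$, weights $|q_j(t)|\le C\delta$ that vanish when $\theta_j>t+r\delta$, such that
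\[
\Big|z(t)-\sum_jq_j(t)F(z(\theta_j))\Big|\le Cn^{-\nu-1/2}.
\]
Let $\epsilon_n=\max_te^{-\lambda t}\dist(z(t),V)$, where $V$ is the span after this partition has been used. The span only grows, so the node for time $\theta_j$ lies within $e^{\lambda\theta_j}\epsilon_{n/2}$ of $z(\theta_j)$. Replace each $z(\theta_j)$ by this node and use that $F$ is Lipschitz. This gives
\[
\epsilon_n\le Cn^{-\nu-1/2}+C\lambda^{-1}e^{\lambda(r+1)\delta}\,\epsilon_{n/2},
\]
with $C$ independent of $\lambda$. Fix $\lambda$ so large that the coefficient of $\epsilon_{n/2}$ is at most $2^{-\nu-1}$ for all large $n$. Then $n^{\nu+1/2}\epsilon_n$ is bounded. The number of nodes used so far is $2n-1$.
\end{proof}

This method needs no starting procedure, and the same evaluation times serve for every $\nu$.

\subsection{The cost of long extrapolation intervals}

Early errors are amplified by the flow, an effect that \cite{sdh} asks a probabilistic solver to capture. The covariance $R$ captures it by Theorem~\ref{thm:post}. For the SE prior we can show that no algorithm escapes it, and determine its cost. In this case
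\[
D(t)=4\log\cosh(t/\sqrt2),\qquad \rho(t)=\operatorname{sech}^2(t/\sqrt2).
\]

\begin{thm}\label{thm:se}
For the SE prior, let $s(T,\varepsilon)$ be the least $s$ with $\Err_s(T)<\varepsilon$. There are absolute constants $c,C>0$ such that, for all $T\ge1$ and $0<\varepsilon\le1/2$,
\[
c\,T\big(T+\log(1/\varepsilon)\big)\le s(T,\varepsilon)\le C\,T\big(T+\log(1/\varepsilon)\big).
\]
\end{thm}
\begin{proof}
\emph{Lower bound.} Take a design for which $r(t)=(I-P)z(t)$ satisfies $|r|\le\varepsilon$ on $[0,T]$. It has $s\ge1$, since $D(1)>1/4$. By the proof of Theorem~\ref{thm:opt} we may assume that it has no offsets, so that $\hat z_i\in V$. Write $x_\perp=(I-P)x$ and $\Psi(x)=e^{-|x_\perp|^2/2}F(Px)$. Then
\[
\ip{F(x)}{F(x')}=\ip{\Psi(x)}{\Psi(x')}\,e^{\ip{x_\perp}{x'_\perp}} .
\]
Let $w$ be a unit vector. Expand the exponential and use the Schur product theorem. This shows that the kernel above dominates $\ip{\Psi(x)}{w}\ip{\Psi(x')}{w}\ip{x_\perp}{x'_\perp}$ in the positive semidefinite order. The latter kernel vanishes at the nodes. Apply both kernels to the linear combination $\int\chi F(z)\,dt-\sum_i\beta_iF(\hat z_i)$ and minimize over $\beta$. Since $r(0)=0$, we obtain
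\begin{equation}\label{eq:fan}
\Big|\int_0^T\chi\dot r\Big|\ge\Big|\int_0^T\chi\ip{\Psi(z)}{w}\,r\Big|=\Big|\int_0^T\tilde\chi\dot r\Big|,\qquad
\tilde\chi(t)=\int_t^T\chi\ip{\Psi(z)}{w}.
\end{equation}

Suppose that $\chi\ge0$, and that $\chi\ge2^k$ on $[0,\theta]$, where $3\le\theta\le T$. Let $w$ be the direction of $\int_{\theta-3}^\theta\Psi(z)$. Because $|r|\le1/2$ and $z$ has unit speed, $\ip{\Psi(z(t))}{\Psi(z(t'))}\ge e^{-1/4}e^{-(t-t')^2/2}$. Hence $\ip{\Psi(z)}{w}\ge0$ on $[0,T]$, and
\[
\Big(\int_{\theta-3}^\theta\ip{\Psi(z)}{w}\Big)^2=\Big|\int_{\theta-3}^\theta\Psi(z)\Big|^2\ge e^{-1/4}\big(3\sqrt{2\pi}-2\big)>4 .
\]
So $\tilde\chi\ge0$, and $\tilde\chi\ge2^{k+1}$ on $[0,\theta-3]$. Start from $\chi=1$ and apply \eqref{eq:fan} $\lfloor T/6\rfloor$ times. Lemma~\ref{lem:rank} then gives
\[
\varepsilon\ge|r(T)|\ge2^{\lfloor T/6\rfloor}\lambda_{s+1},
\]
where $\lambda_{s+1}$ belongs to the kernel $\operatorname{sech}((t-t')/\sqrt2)$ on $[0,T/2]$.

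This kernel has Fourier transform $\sqrt2\,\pi\operatorname{sech}(\pi\omega/\sqrt2)$. Divide $[0,T/2]$ into $s+1$ cells of width $\delta$. The Fourier transform of a step function on these cells is a function of period $2\pi/\delta$ in modulus, multiplied by $\sin(\omega\delta/2)/(\omega\delta/2)$. So at least the fraction $4/\pi^2$ of its energy lies in $|\omega|\le\pi/\delta$. The min-max principle gives $\lambda_{s+1}\ge\exp(-\sqrt2\,\pi^2(s+1)/T)$. Therefore
\[
\sqrt2\,\pi^2(s+1)\ge T\big(\log(1/\varepsilon)+\lfloor T/6\rfloor\log2\big),
\]
which implies the lower bound.

\emph{Upper bound.} We let nodes coalesce, as in the limiting formulas of Ono \cite{ono}. Call a finite-dimensional subspace \emph{$s$-reachable} if its unit ball lies arbitrarily close to the span $V$ of some design with $s$ nodes. Let $\bar z$ be any solution of $\dot{\bar z}=F(\bar z)$, and $p_k$ its Taylor polynomial of degree $k\ge0$ at $0$. Then
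\[
\bar z^{(k+1)}(0)=k!\,\theta^{-k}\big(F(p_k(\theta))-\dot p_k(\theta)\big)+O(\theta)\qquad(\theta\to0).
\]
Suppose that an $s$-reachable subspace contains the coefficients of $p_k$. First fix a small $\theta$. Then take a design that approximates the subspace well enough, and add the node $Pp_k(\theta)$. This shows that the subspace enlarged by $\bar z^{(k+1)}(0)$ is $(s+1)$-reachable. Consequently, the piecewise polynomial produced by $\lceil2T\rceil$ equal steps of the Taylor method of order $k$ lies in a $k\lceil2T\rceil$-reachable subspace.

The function $\rho$ is analytic on a neighbourhood of the disc $|t|\le2$. By Lemma~\ref{lem:D}, $|\bar z^{(k+1)}|^2=|\rho^{(2k)}(0)|\le C(2k)!\,4^{-k}\le C(k!)^2$. So each step has local error at most $C2^{-k}$. As $F$ is $1$-Lipschitz, the global error is at most $CTe^T2^{-k}$. This is below $\varepsilon$ for some $k\le C'(T+\log(1/\varepsilon))$.
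\end{proof}

\subsection{Choosing the scales of the prior}

A prior with covariance $\theta^2\kappa(|x-x'|^2/\lambda^2)/d$ reduces to ours if $x$ is measured in units of $\lambda$ and $t$ in units of $\lambda/\theta$. For a fixed RK step with $w_{21}\ne0$, the first two evaluations identify both parameters as $d\to\infty$. Indeed, by Lemma~\ref{lem:fixed}, $|y_1|^2\to\theta^2$ and $\ip{y_1}{y_2}\to\theta^2\kappa(h^2w_{21}^2\theta^2/\lambda^2)$, and $\kappa$ is strictly decreasing. The limit $h\to0$ in Theorem~\ref{thm:rk} is equivalent to $\lambda\to\infty$ at fixed $h$. It plays the role of the improper limit in \cite{sdh}.

\paragraph{Scope of the results}
The Gaussian form of the posterior is asymptotic in $d$, and the constant we obtain in Theorem~\ref{thm:post} grows rapidly with $T$. Theorems~\ref{thm:matern} and~\ref{thm:se} take $d\to\infty$ first. By Theorem~\ref{thm:opt}, their lower bounds apply in finite dimension as long as the error in question is large compared with $C\eta$. Calibration and optimality hold under the prior, which does not model stiffness, sparsity or conservation laws. We count evaluations in exact arithmetic, and the coalescing nodes in Theorem~\ref{thm:se} would need high precision.

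\section{Examples}

\paragraph{One evaluation}
For the SE prior and the single node $\hat x_1=0$, Eq.~\eqref{eq:a} reads $\dot a=\rho$. Hence
\[
\mu(t)=\sqrt2\tanh(t/\sqrt2)\,y_1,\qquad R(t,t)=4\log\cosh(t/\sqrt2)-2\tanh^2(t/\sqrt2).
\]
For small $t$ the mean is Euler's estimate $ty_1$, and the standard deviation is $t^2/2$ to leading order. This is the size of Euler's error $\frac12t^2f'f$. For large $t$ the mean stops extrapolating, and the variance grows linearly.

\paragraph{Second-order methods}
The two-stage methods of order two have $w_{21}=\alpha$ and $b_2=1/(2\alpha)$. Their defects are $\Delta([\bullet,\bullet])=\frac13-\frac\alpha2$ and $\Delta([[\bullet]])=\frac16$. The vectors $F_\bullet$, $F_{[\bullet]}$, $F_{[[\bullet]]}$ and $F_{[\bullet,\bullet]}+m_1F_\bullet$ are orthogonal, with squared norms $1$, $m_1$, $m_1^2$ and $3m_2-m_1^2$. The first two span the same space as $\bar Y_1,\bar Y_2$. Hence
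\[
c_*^2=\frac{m_1^2}{36}+\frac{3m_2-m_1^2}{4}\Big(\frac13-\frac\alpha2\Big)^2 .
\]
For every prior covered by Theorem~\ref{thm:rk}, the variance is least at $\alpha=2/3$. This is Ralston's method \cite{ralston}, and it is the value noticed in \cite{sdh} for the integrated Wiener model.

\section{Conclusions}

In high dimension, RK methods have the Bayesian justification that was known for quadrature rules. Under an isotropic GP prior on the vector field they arise as posterior means at every order, the posterior covariance measures the global error, and, up to fixed offsets, no other use of the evaluations is better. This answers the four questions of \cite{sdh} within one model. Any nodes may be used, the posterior mean is a rate-optimal choice for Mat\'ern priors, and continuation beyond the first step is ordinary conditioning.

We do not know whether offsets ever help for priors other than the SE prior. It also remains open what happens when $s$ is comparable to $d$, so that an algorithm can learn the Jacobian, and which methods are optimal under priors that describe stiff or Hamiltonian systems.

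\begin{thebibliography}{99}\small
\bibitem{diaconis} P. Diaconis. Bayesian numerical analysis. \emph{Statistical Decision Theory and Related Topics IV}, 1988.
\bibitem{skilling} J. Skilling. Bayesian solution of ordinary differential equations. \emph{Maximum Entropy and Bayesian Methods}, Seattle, 1991.
\bibitem{hauberg} P. Hennig and S. Hauberg. Probabilistic solutions to differential equations and their application to Riemannian statistics. \emph{AISTATS}, 2014.
\bibitem{sdh} M. Schober, D. Duvenaud and P. Hennig. Probabilistic ODE solvers with Runge-Kutta means. \emph{NIPS}, 2014. arXiv:1406.2582.
\bibitem{ssh} M. Schober, S. S\"arkk\"a and P. Hennig. A probabilistic model for the numerical solution of initial value problems. \emph{Stat. Comput.} 29, 2019.
\bibitem{teymur} O. Teymur, K. Zygalakis and B. Calderhead. Probabilistic linear multistep methods. \emph{NIPS}, 2016.
\bibitem{ksh} H. Kersting, T. J. Sullivan and P. Hennig. Convergence rates of Gaussian ODE filters. \emph{Stat. Comput.} 30, 2020.
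\bibitem{map} F. Tronarp, S. S\"arkk\"a and P. Hennig. Bayesian ODE solvers: the maximum a posteriori estimate. \emph{Stat. Comput.} 31, 2021.
\bibitem{bosch} N. Bosch, P. Hennig and F. Tronarp. Calibrated adaptive probabilistic ODE solvers. \emph{AISTATS}, 2021.
\bibitem{wco} J. Wang, J. Cockayne and C. J. Oates. A role for symmetry in the Bayesian solution of differential equations. \emph{Bayesian Anal.} 15, 2020.
\bibitem{heinonen} M. Heinonen, C. Yildiz, H. Mannerstr\"om, J. Intosalmi and H. L\"ahdesm\"aki. Learning unknown ODE models with Gaussian processes. \emph{ICML}, 2018.
\bibitem{scs} H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. \emph{Phys. Rev. Lett.} 61, 1988.
\bibitem{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{bd} F. Benning and L. D\"oring. Gradient span algorithms make predictable progress in high dimension. \emph{JMLR} 27, 2026. arXiv:2410.09973.
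\bibitem{jp} C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.
\bibitem{nemirovsky} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{kacewicz} B. Z. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. \emph{Numer. Math.} 45, 1984.
\bibitem{hlw} E. Hairer, C. Lubich and G. Wanner. \emph{Geometric Numerical Integration}. 2nd ed., Springer, 2006.
\bibitem{schoenberg} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.
\bibitem{hknv} A. Hinrichs, D. Krieg, E. Novak and J. Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{J. Complexity} 65, 2021.
\bibitem{ono} H. Ono. Five and six stage Runge-Kutta type formulas of orders numerically five and six. \emph{J. Inform. Process.} 12, 1989.
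\bibitem{ralston} A. Ralston. Runge-Kutta methods with minimum error bounds. \emph{Math. Comp.} 16, 1962.
\bibitem{at} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{applebaum} D. Applebaum. \emph{L\'evy Processes and Stochastic Calculus}. 2nd ed., Cambridge University Press, 2009.
\bibitem{petrov} V. V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\end{thebibliography}

\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

The four lemmas quoted in the main text are proved here.

\section{Dimension-free bounds on the vector field}

\begin{lem}\label{lem:sup}
If $m_{k+\alpha}<\infty$ for some $\alpha\in(0,1]$, then $f$ has a $C^k$ version, and $S_{k,r}=\sup_{|x|\le r}\|f^{(k)}(x)\|$ satisfies
\[
\Pr\big(S_{k,r}>C\sqrt{\log(2+r)}+\theta\big)\le e^{-cd\theta^2}\qquad(r,\theta>0),
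\]
with constants independent of $d$. The solution $x$ exists on $[0,T]$, and each moment of $\sup_{t\le T}|x(t)|$ is bounded uniformly in $d$.
\end{lem}
\begin{proof}
Let $w_1,\dots,w_k$ be unit vectors and $\omega$ a standard normal vector. The spectral representation of the Gaussian kernel gives
\[
|\phi_u^{(k)}(x)[w_1,\dots,w_k]|^2=u^k\,\E\prod_j\ip{\omega}{w_j}^2\le(2k-1)!!\,u^k .
\]
Using this for $k$ and $k+1$ yields $\|\phi_u^{(k)}(x)-\phi_u^{(k)}(x')\|^2\le Cu^{k+\alpha}|x-x'|^{2\alpha}$. So the mean square derivatives of $f$ up to order $k$ are H\"older continuous, and $f$ has a $C^k$ version.

Consider the Gaussian process $\sqrt d\,\ip{w_0}{f^{(k)}(x)[w_1,\dots,w_k]}$, indexed by $|x|\le r$ and unit vectors $w_0,\dots,w_k$. Its variance is bounded, and its canonical metric is at most $C$ times the $\alpha$-th power of the Euclidean one. Its metric entropy at scale $\epsilon$ is therefore at most $Cd\log(C(2+r)/\epsilon)$. Dudley's entropy bound gives $\E S_{k,r}\le C\sqrt{\log(2+r)}$, and the Borell-TIS inequality gives the tail \cite[Theorems 1.3.3 and 2.1.1]{at}.

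The solution can reach $|x|=r$ by time $T$ only if $S_{0,r}\ge r/T$. For large $r$ this has probability at most $e^{-cr^2}$.
\end{proof}

\section{The innovations are nearly orthonormal}

\begin{lem}\label{lem:iso}
For an algorithm with at most $N\le d/2$ evaluations, let $G$ and $J$ be the matrices with columns $g_i$ and $e_i$. Then $\E\|G-J\|^4\le C(N/d)^2$, with an absolute constant.
\end{lem}
\begin{proof}
If the algorithm stops early, pad both matrices with zero columns. Write $g_i=p_i+l_ie_i$ with $p_i\in E_i$. Then
\[
\|G-J\|\le\|(p_1,\dots,p_N)\|+\max_i|l_i-1| .
\]
Given the past, $l_i$ is the norm of the projection of $g_i$ onto a subspace of codimension less than $2N$. Its mean is within $2N/d$ of $1$, and it deviates from its mean by $\theta$ with probability at most $2e^{-d\theta^2/2}$. A union bound deals with the second term.

For the first, choose orthonormal vectors $u_1,u_2,\dots$ such that the first $d_i=\dim E_i$ of them span $E_i$ and are known before $g_i$. The first term is the norm of the $2N\times N$ matrix $B$ with $B_{li}=\ip{u_l}{g_i}$ for $l\le d_i$, and zero otherwise. For fixed unit vectors $v\in\R^{2N}$ and $w\in\R^N$,
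\[
v^\top Bw=\sum_iw_i\Big\langle\sum_{l\le d_i}v_lu_l,\ g_i\Big\rangle .
\]
The $i$-th term is conditionally centred Gaussian, with variance at most $w_i^2/d$. So $\Pr(v^\top Bw>\theta)\le e^{-d\theta^2/2}$. The two unit spheres have $\frac14$-nets with at most $9^{3N}$ pairs of points, and $\|B\|$ is at most twice the maximum over these pairs. Hence $\Pr(\|B\|>2\theta)\le9^{3N}e^{-d\theta^2/2}$, which gives the claim.
\end{proof}

\section{Elementary differentials in high dimension}

\begin{lem}\label{lem:trees}
Let $m_{p+2}<\infty$, and consider trees of order at most $p+1$.
\begin{enumerate}
\item[(a)] There are mutually orthogonal subspaces $H_1,H_2,\ldots\subset H$ and mutually orthogonal vectors $t_\tau\in H_{|\tau|}$ with $|t_\tau|^2=\sigma(\tau)m(\tau)$ and $F_\tau-t_\tau\in\bigoplus_{n<|\tau|}H_n$. In particular, the $F_\tau$ are linearly independent.
\item[(b)] $\ip{f_\tau}{f_{\tau'}}\to\ip{F_\tau}{F_{\tau'}}$ in probability as $d\to\infty$.
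\item[(c)] For a fixed tableau and $h\le1$, the $f_\tau$ are bounded in $L^4$, and the remainder bounds in \eqref{eq:B} hold in $L^4$, uniformly in $d$.
\end{enumerate}
\end{lem}
\begin{proof}
By the bounds on $\phi_u^{(k)}$ in the proof of Lemma~\ref{lem:sup}, $F$ is $C^{p+1}$ with bounded derivatives. Put $S=1+\max_{k\le p+1}S_{k,1}$. By that lemma, all moments of $S$ are bounded uniformly in $d$, and $\Pr(S\le C)\to1$.

(a) Define $H_n$ recursively as the image under $U$ of the closed span of the functions $u\mapsto\chi(u)\,w_1\otimes\dots\otimes w_k$, where $k\ge0$, $\chi\in L^2(\pi)$, $w_l\in H_{n_l}$ and $\sum_ln_l=n-1$. These spaces are mutually orthogonal, by induction. For $\tau=[\tau_1,\dots,\tau_k]$ put
\[
t_\tau=U\Big(u\mapsto(u^k/k!)^{1/2}\sum_{\varsigma}t_{\tau_{\varsigma(1)}}\otimes\dots\otimes t_{\tau_{\varsigma(k)}}\Big),
\]
where $\varsigma$ runs over all permutations. Then $\ip{t_\tau}{t_{\tau'}}$ vanishes if the roots have different numbers of children. Otherwise it equals $m_k$ times the permanent of $(\ip{t_{\tau_l}}{t_{\tau'_j}})_{l,j}$. Induction gives the orthogonality and the norms.

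Finally, $\phi_u^{(k)}(0)[w_1,\dots,w_k]$ equals $(u^k/k!)^{1/2}\sum_\varsigma w_{\varsigma(1)}\otimes\dots\otimes w_{\varsigma(k)}$ plus scalar multiples of tensor products of proper subfamilies of the $w_l$. The claim about $F_\tau-t_\tau$ follows by induction.

(b) For $k\le p$, the difference quotient
\[
\theta^{-k}\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}f\Big(\theta\sum_{l\in I}w_l\Big)
\]
approximates $f^{(k)}(0)[w_1,\dots,w_k]$ with error $O(\theta)$. This is uniform in $d$ for bounded $w_l$ on the event $S\le C$, and it also holds for $F$. Fix $\epsilon>0$. By induction on the tree, there is one explicit tableau, independent of $d$, such that each $f_\tau$ is within $\epsilon$ of a fixed linear combination of its evaluations on that event. The same combination for $F$ is within $\epsilon$ of $F_\tau$. Apply the first part of Lemma~\ref{lem:fixed}, and let $\epsilon\to0$.

(c) We have $|f_\tau|\le S^{|\tau|}$. For a small constant $c$, on the event $hS\le c$ the solution and the nodes stay in the unit ball for all steps up to $h$. There Taylor's theorem bounds the remainders in \eqref{eq:B} by the stated power of $h$ times a polynomial in $S$ that does not depend on $d$. The complementary event has probability $O(h^n)$ for every $n$. Its contribution is negligible by the Cauchy-Schwarz inequality, because $x(h)$, the $f_\tau$ and $|y_i|\le\sum_j|g_j|$ have bounded moments.
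\end{proof}

\section{Quadrature along the limiting solution}

\begin{lem}\label{lem:quad}
Assume the hypothesis of Theorem~\ref{thm:matern}, and fix a power of two $r>\nu+1$. Let $n\ge r$ be a power of two, $\delta=T/n$ and $\theta_j=(j-\frac12)\delta$. For each $t\in[0,T]$ there are weights $|q_j(t)|\le C\delta$, vanishing when $\theta_j>t+r\delta$, such that $|z(t)-\sum_{j=1}^nq_j(t)\dot z(\theta_j)|\le C\delta^{\nu+1/2}$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:D} and Bochner's theorem, $\rho$ is the characteristic function of a symmetric probability measure $\Sigma$. We first show that
\begin{equation}\label{eq:spec}
\Sigma([\omega,\omega+1])\le C(1+|\omega|)^{-2\nu-1}.
\end{equation}
Integrating $\ddot D=2\rho$ twice gives $\frac12D(t)=\int(1-\cos\omega t)\,\omega^{-2}\,\Sigma(d\omega)$. So $e^{-uD/2}$ is the characteristic function at time $u$ of a symmetric L\'evy process $\Lambda$, with $\E\Lambda_u^2=u$ and L\'evy measure $\omega^{-2}\Sigma(d\omega)$ on $\R\setminus\{0\}$. Since $\rho=\int e^{-uD/2}\pi(du)$, the measure $\Sigma$ is the law of $\Lambda_u$ at an independent time $u\sim\pi$. For $k\ge2$, Kunita's inequality \cite[\S4.4]{applebaum} states that
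\[
\E|\Lambda_u|^k\le C_k\Big(u^{k/2}+u\int|\omega|^{k-2}\,\Sigma(d\omega)\Big).
\]
Integrate against $\pi$ and induct in steps of two. This shows that $\Sigma$ has finite moments of every order below $2\nu$. For $k=2\nu+\frac32$ we therefore have $\E|\Lambda_u|^k\le C(1+u)^{k/2}$. Esseen's concentration inequality \cite[Ch.~1]{petrov} gives
\[
\sup_\omega\Pr(\Lambda_u\in[\omega,\omega+1])\le C\int_{-1}^1e^{-uD(t)/2}\,dt\le C(1+u)^{-1/2}.
\]
Split $\Lambda_u$ into two independent halves. If $\Lambda_u\ge\omega\ge1$, one half is at least $\omega/2$. Apply Markov's inequality to that half and the concentration bound to the other:
\[
\Pr(\Lambda_u\in[\omega,\omega+1])\le C(1+u)^{-1/2}\min\big\{1,(1+u)^{k/2}\omega^{-k}\big\}.
\]
The set $2^j\le1+u<2^{j+1}$ has $\pi$-mass at most $C2^{-j\nu}$. Summing over $j$ and using $k>2\nu+1$ gives \eqref{eq:spec} for $\omega\ge1$. Symmetry gives the rest.

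Now group the cells into blocks of $r$. On each block, interpolate at the $r$ midpoints by a polynomial of degree $r-1$, and integrate the interpolant from $0$ to $t$. The resulting weights have the stated size and support. Let $e(\omega)$ be the error of this rule for the function $\theta\mapsto e^{i\omega\theta}$. By Lemma~\ref{lem:D}, the squared error for $\dot z$ is $\int|e(\omega)|^2\,\Sigma(d\omega)$.

Each block contributes at most $C\delta\min\{1,|\omega\delta|^r\}$ to $e(\omega)$. The contributions of the complete blocks form a geometric sum with ratio $e^{i\omega r\delta}$ and at most $n$ terms. With $\Omega=2\pi/(r\delta)$, this gives
\[
|e(\omega)|^2\le C\,\frac{\min\{1,|\omega\delta|^{2r}\}}{1+\dist(\omega,\Omega\mathbb Z)^2}.
\]
By \eqref{eq:spec}, the period centred at $j\Omega\ne0$ contributes at most $C|j\Omega|^{-2\nu-1}$ to the integral. The period centred at $0$ contributes at most $C\delta^{2r}\sum_{1\le l\le\Omega+1}l^{2r-2\nu-3}\le C\delta^{2\nu+2}$. The total is at most $C\delta^{2\nu+1}$.
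\end{proof}

\end{document}
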